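\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\ez}{\mathbb{E}}
\newcommand{\pz}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\tc}{TC}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{Optimal scaling of the independence sampler:\\ Relaxation time and cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The independence sampler is often applied to a long vector by updating $k$ of its $n$ components, chosen at random. For product densities, Lee and Neal selected $k$ by following one component and arrived at an acceptance rate of $0.234$. We ask how fast the whole vector converges, and whether the same $k$ is best. We assume only that the ratio of the univariate target and proposal densities has a finite supremum $M$. For all $n$ and $k$ the relaxation time lies between $\max\{n/(k\gamma_k),M^k\}$ and $\gamma_k^{-1}(\sqrt{n/k}+\sqrt{2M^k})^2$, where $\gamma_k$ is a constant which does not depend on $n$. For fixed $k$ the chain has total variation cutoff at an explicit multiple of $n\log n$. When the proposal approaches the target and the log acceptance ratio is asymptotically Gaussian, the acceptance rate which minimises the relaxation time ranges from $1$ down to $0.355$ according to the size of $\log n$. Mixing two block sizes can beat every fixed block size by an unbounded factor.
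\end{abstract}

\section{Introduction}\label{S:Intro}

The independence sampler draws its candidates from a fixed density $q$ and accepts them with a probability determined by the weight $\omega=f/q$, where $f$ is the target. Its relaxation time, the reciprocal of its spectral gap, is $M=\sup\omega$, see \cite{Liu,Wang}. For a vector of $n$ independent components this becomes $M^n$, see \cite{Brown} for a recent study of the high dimensional case. In data augmentation it is therefore usual to update only part of the vector at each iteration. Lee and Neal \cite{LN} studied the sampler which updates a uniformly chosen block of $k$ components. They proved that in stationarity one component converges to a jump process as $n\to\infty$, and they chose $k$ to maximise its mean jump rate. A Gaussian approximation then led to the acceptance rate $0.234$, familiar from the random walk Metropolis algorithm, \cite{RGG}.

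Our aim is to find out whether the convergence of one component is representative of the convergence of the vector. Comparison with the Gibbs sampler, the standard tool for Metropolis-within-Gibbs algorithms (see \cite{QJW,ARZ}), bounds the relaxation time by the product $(n/k)M^k$. We know of no better upper bound for $1<k<n$. We show that the relaxation time behaves instead like the \emph{sum} of $n/k$ and $M^k$. We find its exact asymptotic value whenever the first term dominates sufficiently, and the exact asymptotic mixing time for every fixed $k$.

Two effects appear which cannot be seen in one component. First, the members of a block are accepted or rejected together, and this slows down sums over all the components. In the same spirit, \cite{SG} found that the energy has its own optimal acceptance rate for the Langevin algorithm on a Gaussian target. Secondly, the chain sticks where all the weights are large, as the Langevin algorithm does at a mode, \cite{CRR}. For the block size recommended in \cite{LN}, the second effect can dominate until $n$ is exponentially large.

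Cutoff is known for mean-field chains described by finitely many proportions, see \cite{Jon} and the references there, and for Kac's walk on the sphere, \cite{JM}. For Kac's model the spectral gap has also been related to that of a linearised operator, \cite{CCL}. Here the empirical distribution is infinite dimensional, no smoothness is assumed and the weights may be arbitrarily close to zero. Our proof of cutoff rests on an entropy inequality which has the asymptotically best constant for densities bounded by $e^{o(n)}$.

Section \ref{S:Theo} contains the three main results: the bounds on the relaxation time (Theorem \ref{T:rel}), cutoff (Theorem \ref{T:cut}) and the optimal choice of $k$ (Theorem \ref{T:opt}). In Section \ref{S:Ex} we apply them to the Gaussian and uniform examples of \cite{LN} and consider random block sizes. Section \ref{S:Conc} discusses the scope of the results, and three lemmas are proved in the appendices.

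\section{Theoretical properties of the whole chain}\label{S:Theo}

Let $f$ and $q$ be probability densities on $\mathbb R$. We use the same letters for the corresponding measures. As in \cite{LN}, we assume throughout that $M=\operatorname{ess\,sup}f/q<\infty$. Each component takes values in $\X=\{0<f\le Mq\}$, and we put $\omega=f/q$ on $\X$ and $\omega=0$ elsewhere. Note that $\int_\X f/\omega\le1$. Let $\pi_m=f^{\otimes m}$, and for a vector $x$ of any length let $W(x)=\prod_i\omega(x_i)$. Variances and $L^2$ norms refer to the appropriate $\pi_m$.

An iteration selects a uniformly random $k$-subset $B$ of $\{1,\ldots,n\}$, draws $y$ from $q^{\otimes k}$, and replaces $x_B$ by $y$ with probability $1\wedge W(y)/W(x_B)$. Let $P$ be the transition kernel. The accepted moves of a block have kernel $\kappa(x,y)\pi_k(dy)$, where
\[
\kappa(x,y)=\frac1{W(x)\vee W(y)}\ \ge M^{-k},\qquad x,y\in\X^k .
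\]
Let $\alpha(x)=\int\kappa(x,y)\pi_k(dy)$ and
\[
\D(G)=\frac12\iint\kappa(x,y)\{G(x)-G(y)\}^2\,\pi_k(dx)\pi_k(dy).
\]
The Dirichlet form and the relaxation time of $P$ are
\[
\E_k(F)=\ez_B\int\D\big(F(\cdot,x_{B^c})\big)\,\pi_{n-k}(dx_{B^c}),\qquad
\tau_{n,k}=\sup_F\frac{\var F}{\E_k(F)} .
\]
Thus $2\tau_{n,k}-1$ is the supremum of the integrated autocorrelation times.

Three constants govern the results. Suppose that one member of the block has weight $w$ and the others have values $x'\in\X^{k-1}$. The acceptance probability, and its mean over $x'$, are
\[
g_w(x')=\int\frac{\pi_k(dy)}{wW(x')\vee W(y)},\qquad H(w)=\int g_w\,d\pi_{k-1}.
\]
For $h\in L^2(f)$ write $h^\oplus(x)=h(x_1)+\cdots+h(x_k)$, and define
\begin{equation}\label{eq:const}
a_k=\int H(\omega)f,\qquad r_k=H(M),\qquad
\gamma_k=\inf_{\var h>0}\frac{\D(h^\oplus)}{k\var h}.
\end{equation}
Here $a_k$ is the mean acceptance rate, and $ka_k$ is the criterion of \cite{LN}. The constant $r_k$ is the acceptance rate of a component of maximal weight, and $\gamma_k$ measures the speed of the slowest sum. Since $H(w)$ is non-increasing and $wH(w)$ is non-decreasing,
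\begin{equation}\label{eq:H}
r_k\le H(w)\le Mr_k/w,\qquad 0<w\le M .
\end{equation}

Part (c) of our first lemma says that the slowest additive functions are those which treat all components alike.

\begin{lemma}\label{L:add}
\begin{enumerate}
\item[(a)] $M^{-k}\var G\le\D(G)\le\int\alpha G^2d\pi_k\le\|G\|^2$ for all $G\in L^2(\pi_k)$.
\item[(b)] $M^{-k}\le\gamma_k\le r_k\le a_k\le Mr_k$.
\item[(c)] If $G(x)=\sum_{i=1}^kh_i(x_i)$ with $h_i\in L^2(f)$, then $\D(G)\ge\gamma_k\var G$.
\end{enumerate}
\end{lemma}
{\bf Proof.} Let $U$ be a standard Cauchy variable and $e_u=\omega^{(-1+\ii u)/2}$, so that $|e_u|=\omega^{-1/2}\in L^2(f)$. Since $\ez e^{\ii tU}=e^{-|t|}$,
\begin{equation}\label{eq:cauchy}
\kappa(x,y)=\ez\prod_{i=1}^ke_U(x_i)\overline{e_U(y_i)} .
\end{equation}
Hence $\kappa$ is a non-negative definite kernel. Part (a) follows from the identity $\D(G)=\int\alpha G^2-\iint\kappa(x,y)G(x)G(y)$ and from $\kappa\ge M^{-k}$.

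Put $\phi(u)=\int e_uf$ and $\ell_u(h)=\operatorname{Im}\{\overline{\phi(u)}\int he_uf\}$. Then
\[
\iint e_u(s)\overline{e_u(t)}\{h(s)-h(t)\}f(ds)f(dt)=2\ii\,\ell_u(h).
\]
Let $D(h)$ be the value of $\D$ at the function $x\mapsto h(x_1)$. Expanding the square and using \eqref{eq:cauchy}, we obtain for $G$ as in (c)
\begin{equation}\label{eq:V}
\begin{split}
\D(G)&=\sum_iD(h_i)-\sum_{i\ne j}V(h_i,h_j),\\
V(h,h')&=2\,\ez\big[\ell_U(h)\ell_U(h')|\phi(U)|^{2k-4}\big],
\end{split}
\end{equation}
with $V=0$ if $k=1$. The form $V$ is non-negative definite, so $2V(h_i,h_j)\le V(h_i,h_i)+V(h_j,h_j)$. Therefore
\[
\D(G)\ge\sum_i\{D(h_i)-(k-1)V(h_i,h_i)\}=\frac1k\sum_i\D(h_i^\oplus),
\]
which proves (c).

For $w<M$, let $h$ be the indicator of a set $A\subset\{\omega>w\}$ with $0<f(A)<1$. By \eqref{eq:V} and (a), $\D(h^\oplus)/k\le D(h)\le H(w)f(A)$. Letting $f(A)\downarrow0$ and then $w\uparrow M$ gives $\gamma_k\le r_k$. The rest of (b) follows from (a) and \eqref{eq:H}. \hfill$\square$

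\begin{theorem}\label{T:rel}
For all $1\le k\le n$,
\[
\max\Big\{\frac n{k\gamma_k},\,M^k\Big\}\ \le\ \tau_{n,k}\ \le\ \frac1{\gamma_k}\Big(\sqrt{\frac nk}+\sqrt{2M^k}\Big)^2 .
\]
In particular $\tau_{n,k}\sim n/(k\gamma_k)$ whenever $kM^k/n\to0$, even if $f$, $q$ and $k$ vary with $n$.
\end{theorem}
{\bf Proof.} The function $F(x)=\sum_{i=1}^nh(x_i)$ has $\E_k(F)=\D(h^\oplus)$ and $\var F=n\var h$, which gives the first lower bound. With $A$ as in the last proof, $\alpha\le w^{-k}$ on $A^k$, so the indicator $F$ of $A^n$ has $\E_k(F)\le w^{-k}f(A)^n$. Letting $f(A)\downarrow0$ and $w\uparrow M$ gives the second.

For the upper bound we start with one block. Let $G\in L^2(\pi_k)$ have mean zero, let $G_1$ be its orthogonal projection onto the additive functions, and let $G_2=G-G_1$. We claim that
\begin{equation}\label{eq:block}
\sqrt{\gamma_k}\,\|G\|\le\sqrt{\D(G)}+\|G_2\| .
\end{equation}
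This is clear if $G_1=0$. Otherwise put $c=\|G_1\|^2/\|G\|^2\in(0,1]$, so that $\|G_1-cG\|^2=c\|G_2\|^2$. Since $\sqrt\D$ is a seminorm, Lemma \ref{L:add} gives
\[
\sqrt{\gamma_kc}\,\|G\|\le\sqrt{\D(G_1)}\le c\sqrt{\D(G)}+\sqrt c\,\|G_2\|,
\]
and \eqref{eq:block} follows.

Let $F=\sum_TF_T$ be the Hoeffding decomposition of $F\in L^2(\pi_n)$. Thus $F_T$ depends only on $x_T$ and has mean zero in each of these components. The Gibbs sampler with blocks of size $k$ has Dirichlet form
\[
\G_k(F)=\ez_B\int\var F(\cdot,x_{B^c})\,\pi_{n-k}(dx_{B^c})=\sum_T\pz(B\cap T\ne\emptyset)\|F_T\|^2 .
\]
In sampling without replacement, the probability of first meeting $T$ at the $k$th draw is non-increasing in $k$. Together with Lemma \ref{L:add}(a), this shows that
\begin{equation}\label{eq:gibbs}
\G_k/k\ \text{is non-increasing in }k,\qquad \G_n=\var,\qquad \G_k\le M^k\E_k .
\end{equation}

Suppose first that $k$ divides $n$. We use a martingale decomposition in the manner of \cite{LY}. Let $B_1,\ldots,B_{n/k}$ be a uniformly random ordered partition into blocks of size $k$, and let
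\[
G^j=\pi_n(F\mid x_{B_1\cup\cdots\cup B_j})-\pi_n(F\mid x_{B_1\cup\cdots\cup B_{j-1}}).
\]
Then $G^j$ is the sum of the $F_T$ for which $B_j$ is the last block to meet $T$. As a function of $x_{B_j}$ it has mean zero, and its non-additive part consists of the terms with $|T\cap B_j|\ge2$. By Jensen's inequality, the value of $\D$ at this function has mean at most $\E_k(F)$. Apply \eqref{eq:block} to it, and take $L^2$ norms over the other components, the index $j$ and the partition. Minkowski's inequality gives
\[
\sqrt{\gamma_k\var F}\le\sqrt{(n/k)\E_k(F)}+\Big(\sum_{T\neq\emptyset}p_T\|F_T\|^2\Big)^{1/2},
\]
where $p_T$ is the probability that the last block to meet $T$ contains at least two of its elements.

Given the unordered partition, that block is uniform among the blocks which meet $T$, and there are at most $d=|T|$ of these. Hence $1-p_T$ is at least the expected proportion of elements of $T$ whose block contains no other element of $T$. That is,
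\[
1-p_T\ge\binom{n-d}{k-1}\Big/\binom{n-1}{k-1}\ge\binom{n-d}k\Big/\binom nk=\pz(B\cap T=\emptyset).
\]
Therefore $\sum_Tp_T\|F_T\|^2\le\G_k(F)$.

For general $n$ let $m=k\lfloor n/k\rfloor\ge n/2$. Apply the result to $F$ as a function of $m$ uniformly chosen components, and use Minkowski's inequality again. This gives $\sqrt{\gamma_k\G_m(F)}\le\sqrt{(m/k)\E_k(F)}+\sqrt{\G_k(F)}$. By \eqref{eq:gibbs}, $\G_m\ge(m/n)\var$, so
\begin{equation}\label{eq:key}
\sqrt{\gamma_k\var F}\le\sqrt{(n/k)\E_k(F)}+\sqrt{2\G_k(F)} .
\end{equation}
The upper bound follows from $\G_k\le M^k\E_k$. \hfill$\square$

\medskip
We turn to convergence in total variation, keeping $f$, $q$ and $k$ fixed. It is convenient to perform the iterations at the points of a Poisson process of rate $n$, and we denote the resulting process by $X_t$. For a probability measure $\mu$ and $F\ge0$, let $\ent_\mu F=\mu(F\log F)-\mu(F)\log\mu(F)$. We omit the subscript when $\mu=\pi_m$, and densities of vectors are always relative to $\pi_m$. The function $\psi(a,b)=a\log(a/b)-a+b$ is non-negative, convex, homogeneous of degree one and lower semicontinuous on $[0,\infty)^2$. Put
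\begin{align*}
\J(u)&=\iint\kappa(x,y)\,\psi(u(x),u(y))\,\pi_k(dx)\pi_k(dy),\\
\I(F)&=n\,\ez_B\int\J\big(F(\cdot,x_{B^c})\big)\,\pi_{n-k}(dx_{B^c}).
\end{align*}
Suppose that $X_0$ has a bounded density, and let $F_t$ be the density of $X_t$. Then $\|F_t\|_\infty$ is non-increasing. For $t>0$, $F_t$ is bounded away from zero because $\kappa\ge M^{-k}$, and $\frac d{dt}\ent F_t=-\I(F_t)$. The rate of convergence turns out to be
\begin{equation}\label{eq:rho}
\rho_k=k\min\{r_k,\,2\gamma_k\}.
\end{equation}
The next two lemmas are proved in appendices \ref{app:A} and \ref{app:B}.

\begin{lemma}\label{L:ent}
\begin{enumerate}
\item[(a)] Every bounded density $F$ satisfies $\I(F)\ge kM^{-k}\ent F$ and $\ent(PF)\le(1-kM^{-k}/n)\ent F$.
\item[(b)] For every $0<\beta<\rho_k$ there is $\delta>0$ such that, for all large $n$, every density $F\le e^{\delta n}$ satisfies $\I(F)\ge\beta\ent F-1$.
\end{enumerate}
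\end{lemma}

\begin{lemma}\label{L:eig}
Suppose that $\gamma_k<r_k$. There are a bounded $h$ with $\int hf=0$ and $\int h^2f=1$, and a constant $C$, with the following property. For all $n\ge k$ the function $\Psi(x)=\sum_{i=1}^nh(x_i)$ satisfies
\[
n(P\Psi-\Psi)=-k\gamma_k\Psi-Q,
\]
where $\int|Q|F\,d\pi_n\le C(1+\ent F)$ for every density $F$.
\end{lemma}

We also use Hoeffding's inequality for $U$-statistics, \cite{Hoe}, in the following form. Let $g:\X^{k-1}\to[0,1]$ be symmetric. Under $\pi_m$, the average of $g$ over all $(k-1)$-subsets of the components differs from its mean by more than $\eps$ with probability at most $2\exp(-2\lfloor m/k\rfloor\eps^2)$.

\begin{theorem}\label{T:cut}
For fixed $f$, $q$ and $k$, as $n\to\infty$,
\[
\sup_{x\in\X^n}\big\|P^{\lfloor cn\log n\rfloor}(x,\cdot)-\pi_n\big\|_{TV}\ \to\
\begin{cases}1&\text{if }0<c<1/\rho_k,\\ 0&\text{if }c>1/\rho_k.\end{cases}
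\]
\end{theorem}
{\bf Proof.} \emph{The upper bound for $X_t$.} A point mass has infinite entropy, and an initial component of very small weight can give rise to others. We therefore keep track of such components separately. Let $b=kM^{-k}/2$ and $0<\eps<\rho_k/3$. Choose $\eta>0$ with
\[
q(\omega\ge\eta)>0,\qquad k^2q(0<\omega<\eta)\le b\wedge\eps .
\]

Each component is either exposed or hidden, and $R_t$ denotes the exposed set. Call an iteration special if its block meets the exposed set. An observer knows the values of the initially exposed components. At each special iteration the observer is told the time, the block, the proposed values which have weight less than $\eta$, and whether the move is accepted. If it is accepted, the members of the block with new weight less than $\eta$ are exposed and the others are hidden. The observer is told nothing about other iterations, and so always knows $R_t$ and the exposed values. Let $F_t$ now be the conditional density of the hidden components given the observer's information. Drifts below refer to the observer's filtration.

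We need three facts.
\begin{enumerate}
\item[(i)] Special iterations occur at a rate which depends only on $|R_t|$ and is at most $k|R_t|$. Between them, $F_t$ evolves as the density of the sampler on $m=n-|R_t|$ components, with time slowed by the factor $\binom{m-1}{k-1}/\binom{n-1}{k-1}$ (zero if $m<k$).

\item[(ii)] Let $e^\Lambda=2\{\eta\,q(\omega\ge\eta)\}^{-k}$. In conditional expectation, a special iteration adds at most $\Lambda$ to $\ent F_t$ and multiplies $\|F_t\|_\infty$ by at most $e^\Lambda$. To see this, first adjoin the unrevealed proposed values. They are independent, each with density at most $1/\{\eta\,q(\omega\ge\eta)\}$ relative to $f$. Next condition on the decision, which has two outcomes. On average this adds at most $\log2$ to the entropy and at most doubles the supremum. Finally integrate out the discarded values, which increases neither.

\item[(iii)] Each exposed component belongs to an accepted block at rate at least $kM^{-k}=2b$. New exposed values are created at rate at most $k^2q(0<\omega<\eta)|R_t|$. So the drift of $|R_t|$ is at most $-b|R_t|$.
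\end{enumerate}

Now take $\delta>0$ small and $n$ large. While $|R_t|\le\delta n$, facts (i) and (ii) and Lemma \ref{L:ent}(a) give
\begin{equation}\label{eq:crude}
\text{drift of }\ent F_t\le-b\ent F_t+\Lambda k|R_t| .
\end{equation}
While both $|R_t|\le\delta n$ and $F_t\le e^{\delta n}$, we have
\begin{equation}\label{eq:sharp}
\begin{split}
\text{drift of }|R_t|&\le-(\rho_k-2\eps)|R_t|,\\
\text{drift of }\ent F_t&\le-(\rho_k-3\eps)\ent F_t+1+\Lambda k|R_t| .
\end{split}
\end{equation}
The second line follows from (i), (ii) and Lemma \ref{L:ent}(b). For the first, a block with one exposed member and hidden values $x'$ is accepted with probability at least $g_M(x')$. By Hoeffding's inequality and the bound on $F_t$, the average of $g_M$ over the hidden $(k-1)$-subsets is close to $r_k$, except with exponentially small conditional probability. Thus each exposed component belongs to an accepted block at rate at least $kr_k-\eps$, and we argue as in (iii).

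Suppose first that $|R_0|+\log\|F_0\|_\infty=o(n)$. Let $N_t$ count the special iterations. By (i) and (iii), $\ez N_\infty\le k|R_0|/b=o(n)$. Both $|R_t|$ and $e^{-\Lambda N_t}\|F_t\|_\infty$ are non-negative supermartingales. Hence the first time $\zeta$ at which the conditions for \eqref{eq:sharp} fail is infinite with probability tending to 1. By \eqref{eq:sharp},
\[
\ez[|R_t|;\zeta>t]\le ne^{-(\rho_k-2\eps)t},\qquad
\ez[\ent F_t;\zeta>t]\le C\big(1+ne^{-(\rho_k-3\eps)t}\big).
\]
At time $t=(\log n)/(\rho_k-3\eps)$ the set $R_t$ is therefore empty with probability tending to 1, and $\ent F_t$ is bounded in probability. Let $s=\sqrt{\log n}$. By Lemma \ref{L:ent}(a) and Pinsker's inequality, the law of $X_{t+s}$ is within $o(1)$ of $\pi_n$ in total variation.

Now start from any $x$, with all components exposed. Then $\ez|R_t|\le ne^{-bt}$, and $\ez\ent F_s\le\Lambda kn/b$. By the maximal inequality, the event $\Omega$ that $|R_t|\le\delta n$ throughout $[s,2s]$ has probability tending to 1. By \eqref{eq:crude}, $\ez[\ent F_{2s};\Omega]\le2\Lambda kne^{-bs}/b$. So with probability tending to 1,
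\[
|R_{2s}|+\ent F_{2s}\le ne^{-bs/2}.
\]
Since $\int F\log^+F\le\ent F+1$, the set $\{\log F_{2s}>ne^{-bs/4}\}$ then has conditional probability $o(1)$. Deleting it and renormalising costs $o(1)$ in total variation and puts us in the situation of the last paragraph. As $\eps$ is arbitrary, for every $c_1>1/\rho_k$ the law of $X_{c_1\log n}$ is within $o(1)$ of $\pi_n$, uniformly in $x$.

\emph{The upper bound in discrete time.} Let $1/\rho_k<c_1<c_2<c$. Let $A_m$ be the positive set in a Hahn decomposition of $P^m(x,\cdot)-n^2\pi_n$, and let $A$ be the union of the $A_m$ over $m\le c_2n\log n$. Since $\pi_n(A_m)\le n^{-2}$, we have $\pi_n(A)\to0$, and hence $\pz_x(X_{c_1\log n}\in A)\to0$. This probability is a Poisson mixture of the $P^m(x,A)$, so $P^m(x,A)=o(1)$ for some $m\le c_2n\log n$. Then $P^m(x,\cdot)$ is within $o(1)$ of a law with density at most $2n^2$. By Lemma \ref{L:ent}(a), the remaining iterations reduce the entropy of that law from $O(\log n)$ to $o(1)$. All the estimates are uniform in $x$.

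\emph{The lower bound.} The distance to $\pi_n$ is non-increasing in time and convex in the initial law, and the number of iterations by time $c\log n$ is $(1+o_p(1))cn\log n$. It therefore suffices, for each $c<1/\rho_k$, to find an initial law under which $X_{c\log n}$ is at distance $1-o(1)$ from $\pi_n$.

Suppose that $c<1/(kr_k)$. By \eqref{eq:H} we can choose $w<M$ and $\eps>0$ such that $\beta=k\{H(w)+\eps\}$ satisfies $c\beta(1+\eps)<1$. Take $A\subset\{\omega>w\}$ with $f(A)=n^{-2}$. Independently draw $m=\lfloor n/\log^2n\rfloor$ components from $f(\cdot\mid A)$ and the others from $f$. The density is at most $n^{2m}=e^{o(n)}$ at every iteration.

Let $Z_t$ be the number of these $m$ components which have not yet moved. Apply Hoeffding's inequality to $g_w$, omitting each component in turn, and take a union bound over the iterations. With probability tending to 1, each unmoved component moves at rate at most $\beta$ throughout $[0,c\log n]$. While this holds and $Z_t\ge z=k(1+\eps)/\eps$, the drift of $1/Z_t$ is at most $\beta/(Z_t-k)\le\beta(1+\eps)/Z_t$. By optional stopping,
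\[
\pz(Z_{c\log n}<z)\le z\,n^{c\beta(1+\eps)}/m+o(1)\to0 .
\]
So some component remains in $A$ with probability tending to 1. Under $\pi_n$ this has probability at most $1/n$.

It remains to consider $2\gamma_k<r_k$ and $c<1/(2\beta)$, where now $\beta=k\gamma_k=\rho_k/2$. We adapt the method of \cite{Wil}. With $h$ as in Lemma \ref{L:eig}, start from the density $\prod_i\{1+h(x_i)/\log n\}$. It is bounded by $e^{o(n)}$ and has entropy at most $n/\log^2n$. Lemma \ref{L:ent}(b) with rate $3\beta/2$ and Lemma \ref{L:eig} give
\[
\ez|Q(X_t)|\le C\big(1+e^{-3\beta t/2}n/\log^2n\big).
\]
The process $e^{\beta t}\Psi(X_t)-\Psi(X_0)+\int_0^te^{\beta v}Q(X_v)\,dv$ is a martingale. Its variance is at most $Cne^{2\beta t}$, since $\Psi(X_t)$ makes bounded jumps at rate at most $n$. Also $\Psi(X_0)=n/\log n+O_p(\sqrt n)$. Hence at $t=c\log n$,
\[
n^{c\beta}\,\Psi(X_t)=n/\log n+O_p\big(n/\log^2n+n^{1/2+c\beta}\big).
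\]
As $c\beta<1/2$, $\Psi(X_t)/\sqrt n\to\infty$ in probability. Under $\pi_n$, $\Psi/\sqrt n$ has mean 0 and variance 1, which completes the proof. \hfill$\square$

\medskip
The two terms in \eqref{eq:rho} correspond to two tasks. Every component has to move at least once, which takes $n\log n/(kr_k)$ iterations. The slowest sum has to fall from order $n$ to order $\sqrt n$, which takes $n\log n/(2k\gamma_k)$ iterations.

We now optimise over $k$ in the regime which led to $0.234$ in \cite{LN}. Let $I=4\int(\sqrt f-\sqrt q)^2$. When $f/q$ is uniformly close to 1, and also in the Gaussian example below, this is asymptotic to the symmetrised Kullback--Leibler divergence called $I$ in \cite{LN}. Consider a sequence of pairs $f\ne q$ along which
\begin{equation}\label{eq:regime}
M\to1,\qquad q(\omega<1-\eps)=o(I)\quad\text{for every }\eps>0 .
\end{equation}
The second requirement is a Lindeberg condition. With $\Phi$ and $\varphi$ the standard Gaussian distribution function and density, let
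\[
a(z)=2\Phi(-z),\qquad\gamma(z)=2(1+z^2)\Phi(-z)-2z\varphi(z).
\]
The following lemma is proved in appendix \ref{app:C}.

\begin{lemma}\label{L:lim}
We always have $a_k\le e^{-kI/4}$. Under \eqref{eq:regime}, $I\to0$, and if $kI/2\to z^2$ with $0\le z<\infty$, then $a_k\to a(z)$, $r_k\to a(z)$ and $\gamma_k\to\gamma(z)$.
\end{lemma}

Since $\gamma(z)=2\int_0^\infty t^2\varphi(z+t)\,dt$, the ratio $\gamma(z)/a(z)$ is the mean of $t^2$ under the density proportional to $e^{-zt-t^2/2}$ on $(0,\infty)$. It decreases strictly from 1 to 0. So there is a unique $z_*$ with
\begin{equation}\label{eq:zstar}
2\gamma(z_*)=a(z_*).
\end{equation}
Numerically, $z_*=0.925$ and $a(z_*)=0.355$.

\begin{theorem}\label{T:opt}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $k$ maximises either $k\gamma_k$ or $\rho_k$, then $kI/2\to z_*^2$ and $a_k\to a(z_*)$.
\item[(b)] Let $n$ vary along the sequence so that $nI\to\infty$ and
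\[
\frac{I\log(nI)}{2\log M}\to z_0^2,\qquad 0\le z_0\le\infty .
\]
Put $z_1=z_0\wedge z_*$. If $k$ minimises $\tau_{n,k}$, then $kI/2\to z_1^2$ and $a_k\to2\Phi(-z_1)$. If $z_0>0$, the minimum is asymptotic to $nI/\{2z_1^2\gamma(z_1)\}$.
\end{enumerate}
\end{theorem}
{\bf Proof.} Differentiation gives $\{z^2\gamma(z)\}'=2z\{2\gamma(z)-a(z)\}$. So $z^2\gamma(z)$ increases strictly up to $z_*$ and decreases strictly afterwards. The function $z^2\min\{a(z),2\gamma(z)\}$ is at most $2z^2\gamma(z)$, with equality at $z_*$, so it too has the unique maximiser $z_*$. By Lemma \ref{L:lim}, if $kI/2\to z^2$, then $Ik\gamma_k\to2z^2\gamma(z)$ and $I\rho_k\to2z^2\min\{a(z),2\gamma(z)\}$. If $kI\to\infty$, both are at most $kIe^{-kI/4}\to0$. Part (a) follows by passing to subsequences.

For (b), suppose first that $z_0>0$. If $0<z<z_0$ and $k=\lceil2z^2/I\rceil$, then $k\log M/\log(nI)\to z^2/z_0^2<1$. So $M^k=o(n/k)$, and Theorem \ref{T:rel} gives $\tau_{n,k}\sim nI/\{2z^2\gamma(z)\}$. Letting $z\uparrow z_1$, we see that the minimum is at most $(1+o(1))nI/\{2z_1^2\gamma(z_1)\}$.

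Take a subsequence along which the minimisers satisfy $kI/2\to z^2\in[0,\infty]$. The bound $\tau_{n,k}\ge n/(k\gamma_k)$ forces $z<\infty$ and $z^2\gamma(z)\ge z_1^2\gamma(z_1)$. The bound $\tau_{n,k}\ge M^k$ forces $z\le z_0$. Hence $z=z_1$, and the first of these bounds gives the value of the minimum.

If $z_0=0$, then $v=2\log M/\{I\log(nI)\}\to\infty$. The choice $k=\lceil2/(vI)\rceil$ has $kI\to0$, $\gamma_k\to1$ and $M^k\le MnI$, so $\tau_{n,k}=O(vnI)$. For fixed $z>0$, every $k\ge2z^2/I$ has $\tau_{n,k}\ge M^k\ge(nI)^{z^2v}$, which is of larger order. Hence the minimisers satisfy $kI\to0$. \hfill$\square$

\medskip
Part (a) describes the limit in which $n\to\infty$ first. The relaxation and mixing times are then minimised together, by $k\approx1.713/I$, and are about $3.29\,nI$ and $1.65\,nI\log n$. By \eqref{eq:zstar}, this is exactly the block size at which the two tasks described above take equally long.

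The choice $k\approx2.835/I$ of \cite{LN} maximises $z^2a(z)$. At that point $z\varphi(z)=a(z)$, so $\gamma(z)=(z^2-1)a(z)\approx0.42\,a(z)$. In the same limit its relaxation time is therefore about $2.4$ times the value $n/(ka_k)$ suggested by one component, and about $10\%$ above the minimum. For finite $n$ the loss can be far greater, as we now show.

\section{Examples}\label{S:Ex}

\subsection{Gaussian densities}\label{ss:gauss}

Following \cite{LN}, let $f$ be the $N(0,1)$ density and $q$ the $N(0,\lambda^2)$ density, with $\lambda>1$. Then $\omega(x)=\lambda\exp\{-(1-\lambda^{-2})x^2/2\}$ and $M=\lambda$. As $\lambda\downarrow1$,
\[
I=8\big\{1-\sqrt{2\lambda/(1+\lambda^2)}\big\}\sim2(\lambda-1)^2,
\]
and $q(\omega<1-\eps)$ is exponentially small in $1/(\lambda-1)$. Thus \eqref{eq:regime} holds. If $n(\lambda-1)^2\to\infty$, Theorem \ref{T:opt}(b) shows that the acceptance rate which minimises the relaxation time is
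\[
2\Phi\Big(-\min\big\{z_*,\sqrt{(\lambda-1)\log n}\big\}\Big)+o(1).
\]
It falls to $0.355$ only when $\log n$ reaches about $0.856/(\lambda-1)$. If $n$ grows polynomially in $1/(\lambda-1)$, it tends to 1.

Table \ref{tab} uses the dimension $n=1000$ and three of the proposals simulated in \cite{LN}. The left half takes $k$ to be $2.835$ divided by their divergence $(\lambda-1/\lambda)^2/2$, and gives the lower bound $\lambda^k$. This is exactly the mean time for the chain to leave the mode of the target. The right half gives the upper bound $n\lambda^k/k$, which follows from \eqref{eq:gibbs}, for a smaller block. The sticky region has very small probability, so the table does not conflict with the simulations of \cite{LN}, which were started in stationarity.

\begin{table}[h]
\caption{\label{tab} Bounds on the relaxation time for Gaussian densities with $n=1000$.}
\begin{center}
\begin{tabular}{|l|rr|rr|}
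\hline
$\lambda$ & $k$ & $\tau_{n,k}$ at least & $k$ & $\tau_{n,k}$ at most\\
\hline
1.05 & 595 & $4.0\times10^{12}$ & 20 & 133\\
1.1 & 156 & $2.8\times10^{6}$ & 10 & 260\\
1.2 & 42 & $2.1\times10^{3}$ & 5 & 498\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Uniform densities}

Let $f$ be uniform on $(0,1)$ and $q$ uniform on $(0,M)$. Then $\kappa\equiv M^{-k}$, so $\gamma_k=r_k=a_k=M^{-k}$. The relaxation time is exactly $nM^k/k$, and cutoff occurs after $(M^k/k)\,n\log n$ iterations. Here one component is representative, and the limiting acceptance rate $e^{-1}$ found in \cite{LN} as $M\downarrow1$ is optimal for the whole chain. In particular, the Lindeberg condition cannot be dropped from Theorem \ref{T:opt}.

\subsection{Random block sizes}\label{ss:mix}

Randomising a step size is a known way of making a sampler robust, see \cite{GLR}. Here it replaces the term $M^k$ by a multiple of its logarithm. Suppose that $M>1$ and $j=\lceil1/\log M\rceil\le k$. At each iteration use a block of size $j$ with probability $p$, and a block of size $k$ otherwise. The Dirichlet form is $(1-p)\E_k+p\E_j$. By \eqref{eq:gibbs},
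\[
\G_k\le(k/j)M^j\E_j\le eMk(\log M)\,\E_j .
\]
Substituting in \eqref{eq:key}, we find that the relaxation time is at most
\[
\frac1{\gamma_k}\bigg(\sqrt{\frac n{(1-p)k}}+\sqrt{\frac{2eMk\log M}p}\bigg)^2 .
\]

In the Gaussian example suppose that $n(\lambda-1)^3\to\infty$. Take $k\sim2z_*^2/I$ and let $p\to0$ sufficiently slowly. The bound is then asymptotic to $nI/\{2z_*^2\gamma(z_*)\}\approx3.29\,nI$, a value which a fixed block size attains only for exponentially large $n$. If also $(\lambda-1)\log n\to0$, the best fixed block size has $kI\to0$, and so $\tau_{n,k}/(nI)\ge1/(kI)\to\infty$. In this range the mixture beats every fixed block size by an unbounded factor.

\section{Conclusions}\label{S:Conc}

The convergence of the whole chain is governed by three quantities: the speed $k\gamma_k$ of the slowest sum, the speed $kr_k$ of the slowest component and the longest mean holding time $M^k$. None of them need be well described by the mean number of components updated. For proposals satisfying \eqref{eq:regime}, the results suggest tuning the main block size to an acceptance rate near $0.355$ and occasionally using a much smaller block. The second step matters most for a chain started where all the weights are large, as at the mode in Section \ref{ss:gauss}.

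There are several limitations. Both of our criteria are worst-case ones, and they count iterations rather than computing time. Cutoff is proved for fixed $k$, and its window is not determined. When $M^k$ is comparable with $n/k$ or larger, Theorem \ref{T:rel} gives the relaxation time only up to a factor of order $1/\gamma_k$. Finally, the proofs use the product form of the target, so they do not cover the epidemic models of \cite{LN}.

\appendix

\section{Proof of Lemma \ref{L:ent}}\label{app:A}

We use two inequalities. For probability measures $\mu$ and $\nu$ and bounded $u\ge0$,
\begin{equation}\label{eq:psi}
\iint\psi(u(x),u(y))\,\mu(dx)\nu(dy)\ge\ent_\mu u+\psi(\mu(u),\nu(u)).
\end{equation}
This follows from the identity $\int\psi(u,b)\,d\mu=\ent_\mu u+\psi(\mu(u),b)$ and convexity in $b$. Next let $\mu$ be a product measure, and let $\ent_B$ denote entropy in the components $B$ with the others held fixed. The weighted Shearer inequality, see \cite{CP}, states that for all $w_B\ge0$,
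\begin{equation}\label{eq:shearer}
\sum_Bw_B\,\mu(\ent_BF)\ge\Big(\min_i\sum_{B\ni i}w_B\Big)\ent_\mu F .
\end{equation}

Since $\kappa\ge M^{-k}$, these give
\begin{equation}\label{eq:doeblin}
\I(F)\ge nM^{-k}\,\ez_B\,\pi_n(\ent_BF)\ge kM^{-k}\ent F .
\end{equation}
Moreover, $P$ is a mixture of the Gibbs kernel, with weight $M^{-k}$, and another kernel which preserves $\pi_n$. By convexity and \eqref{eq:shearer}, the Gibbs kernel multiplies entropy by at most $1-k/n$. Convexity then completes the proof of (a).

For (b), fix $\theta$ with $\beta/k<\theta<\min\{r_k,2\gamma_k\}$.

\emph{Rounding the weights.} For an integer $N$ let $\bar\omega=(M/N)\lceil N\omega/M\rceil\le M$. Define $\bar W,\bar\kappa,\bar\alpha,\bar g_M,\bar r_k,\bar\D,\bar\J$ and $\bar\I$ by replacing $\omega$ with $\bar\omega$ and leaving $f$ unchanged. Then $M^{-k}\le\bar\kappa\le\kappa$. So $\I\ge\bar\I$, and \eqref{eq:doeblin} holds for $\bar\I$. Since $\bar W\le W+kM^k/N$,
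\[
\kappa(x,y)-\bar\kappa(x,y)\le\frac1{W(y)}-\frac1{W(y)+kM^k/N}.
\]
The integral $\eps_N$ of the right side against $\pi_k(dy)$ tends to 0 by dominated convergence. It follows that $\bar\D(G)\ge\D(G)-2\eps_N\|G\|^2$, and in the same way $\bar r_k\ge r_k-\eps_N$. By Lemma \ref{L:add}(c) we can fix $N$ so that
\begin{equation}\label{eq:round}
\bar r_k>\theta,\qquad\bar\D(G)>\tfrac12\theta\|G\|^2\quad\text{for all additive $G\ne0$ of mean zero.}
\end{equation}
Call the level sets of $\bar\omega$ of positive $f$-measure cells. They form a finite set $\mathcal S$.

\emph{Entropy within cells.} For $c\in\mathcal S^n$ let $\pi^c$ be $\pi_n$ conditioned on the cells being $c$. This is a product measure. Put $\bar F(c)=\pi^c(F)$. In $\bar\I(F)$, fix $B$, $x_{B^c}$ and the cells of the old and new values of the block. Then $\bar\kappa$ is constant, and we can apply \eqref{eq:psi}. Averaging over $x_{B^c}$ within its cells and using the convexity of $\psi$, we obtain
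\[
\bar\I(F)\ge\bar\I(\bar F)+n\sum_c\pi_n(c)\,\ez_B\big[\bar\alpha(c_B)\,\pi^c(\ent_BF)\big],
\]
where $\ent_B$ now refers to $\pi^c$.

For each $i$, the quantity $n\ez_B[\bar\alpha(c_B);\,i\in B]$ is at least $k$ times the average of $\bar g_M$ over the $(k-1)$-subsets which avoid $i$. By Hoeffding's inequality and \eqref{eq:round}, it is at least $k\theta$ for all $i$, except on a set of $c$ of probability at most $e^{-\delta_0n}$. Here $\delta_0>0$ is fixed and $n$ is large. Also $\ent_{\pi^c}F\le\|F\|_\infty\le e^{\delta n}$ and $\sum_c\pi_n(c)\ent_{\pi^c}F=\ent F-\ent\bar F$. So for $\delta<\delta_0$, \eqref{eq:shearer} gives
\begin{equation}\label{eq:within}
\I(F)\ge\bar\I(\bar F)+k\theta\,(\ent F-\ent\bar F)-o(1).
\end{equation}
It remains to show that $\bar\I(\bar F)\ge\beta\ent\bar F-o(1)$, uniformly in $\bar F\le e^{\delta n}$.

\emph{One block.} For a density $u$ on $\mathcal S^k$ with marginal densities $u_i$, let $\tc(u)=\ent u-\sum_i\ent u_i$. This is non-negative and vanishes only for product densities. We claim that there is $L$ such that
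\begin{equation}\label{eq:one}
\bar\J(u)+L\tc(u)\ge\theta\sum_i\ent u_i
\end{equation}
whenever at most one of the $\ent u_i$ exceeds $1/L$.

If not, take a counterexample for each $L=1,2,\ldots$. These satisfy $\tc(u)\le\theta\sum_i\ent u_i/L\to0$. After relabelling the components, a subsequence converges to a density of the form $v(x_1)$.

If $v\not\equiv1$, lower semicontinuity gives $\bar\J(v)\le\theta\ent v$. On the other hand, replacing $\bar\omega(x_1)$ by $M$ decreases $\bar\kappa$. After this replacement, integrate out every variable except $x_1$ and $y_1$. For some probability measure $\nu$ we obtain
\[
\bar\J(v)\ge\bar r_k\iint\psi(v(s),v(t))f(ds)\nu(dt)\ge\bar r_k\ent v,
\]
by \eqref{eq:psi}. This contradicts \eqref{eq:round}.

If $v\equiv1$, write $u=1+sG$ with $\|G\|=1$ and $s\to0$. Along a further subsequence $G\to G^*$. Let $G_1^*$ be the additive part of $G^*$. Taylor expansion gives
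\[
\frac{\bar\J(u)}{s^2}\to\bar\D(G^*),\qquad\frac{\ent u}{s^2}\to\frac12,\qquad\frac{\sum_i\ent u_i}{s^2}\to\frac{\|G_1^*\|^2}2 .
\]
Since $\tc(u)/s^2\to0$, $G^*$ is additive. The failure of \eqref{eq:one} then gives $\bar\D(G^*)\le\theta/2$, again contradicting \eqref{eq:round}. This proves the claim.

\emph{Conditioning on a random set.} We use the idea, from \cite{Mon,RT}, that conditioning on a random set of components makes the others nearly independent. Let $\Gamma_m$ be the average entropy of the marginal density $\bar F_S$ over $m$-subsets $S$, and let $\Delta_m=\Gamma_{m+1}-\Gamma_m$. Choose $S$ uniformly and draw $c_S$ with density $\bar F_S$. Let $u_i$ and $u_B$ be the conditional densities of $c_i$ and $c_B$ given $c_S$, where the index $i$ and the $k$-set $B$ are uniform outside $S$.

By the chain rule, $\Delta_m=\ez\ent u_i$. It is non-negative and, by convexity, non-decreasing in $m$. Also $\sum_{m<n}\Delta_m=\ent\bar F$. The chain rule, the convexity and homogeneity of $\bar\J$, and \eqref{eq:doeblin} give respectively
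\begin{equation}\label{eq:three}
\begin{gathered}
\ez\tc(u_B)=\sum_{l=0}^{k-1}(\Delta_{m+l}-\Delta_m),\qquad \ez\bar\J(u_B)\le\bar\I(\bar F)/n,\\
\Delta_{n-1}\le\Gamma_n-\Gamma_{n-k}\le M^k\,\bar\I(\bar F)/n .
\end{gathered}
\end{equation}

Fix $\eps>0$ with $k\theta(1-\eps)>\beta(1+3\eps kM^k)$. Take $\delta\le\eps^2/(2kL)$, and let $m\le(1-\eps)n-1$. With probability at least $1-e^{-\delta n}$ we have $\bar F_S(c_S)\ge e^{-\delta n}$. The conditional density of the remaining cells is then at most $e^{2\delta n}$, so $\sum_{i\notin S}\ent u_i\le2\delta n$. Hence at most $2L\delta n$ indices have $\ent u_i>1/L$. Given that a particular index is in $B$, the probability that another member of $B$ is one of these is at most $2kL\delta/\eps\le\eps$.

The left side of \eqref{eq:one} is always non-negative, and $\ent u_i$ is bounded because $\mathcal S$ is finite. Taking expectations therefore gives
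\[
\frac{\bar\I(\bar F)}n+L\sum_{l=0}^{k-1}(\Delta_{m+l}-\Delta_m)\ge k\theta(1-\eps)\Delta_m-Ce^{-\delta n}.
\]
Sum over $0\le m\le(1-\eps)n-1$. The second term telescopes to at most $Lk^2\Delta_{n-1}$. For large $n$ the omitted $\Delta_m$ total at most $2\eps n\Delta_{n-1}$. By \eqref{eq:three}, and since $\theta\le1$,
\[
\big(1+Lk^2M^k/n+2\eps kM^k\big)\,\bar\I(\bar F)\ge k\theta(1-\eps)\ent\bar F-Cne^{-\delta n}.
\]
By the choice of $\eps$, this and \eqref{eq:within} prove (b). \hfill$\square$

\section{Proof of Lemma \ref{L:eig}}\label{app:B}

For $h\in L^2(f)$ define
\[
\Upsilon_h(x)=\int\kappa(x,y)\{h^\oplus(x)-h^\oplus(y)\}\pi_k(dy),\qquad
\mathcal Lh(s)=\pi_k(\Upsilon_h\mid x_1=s).
\]
Then $\mathcal L$ is the bounded self-adjoint operator with quadratic form $\D(h^\oplus)/k$. It annihilates constants, and $\gamma_k$ is the bottom of its spectrum on the functions of mean zero. With $x$ and $y$ independent with law $\pi_k$,
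\begin{gather*}
\mathcal Lh(s)=H(\omega(s))h(s)-\int K(s,t)h(t)f(dt),\\
K(s,t)=k\,\ez[\kappa\mid x_1=s,y_1=t]-(k-1)\,\ez[\kappa\mid x_1=s,x_2=t].
\end{gather*}
Since $\kappa\le1/W(y)$ and $\int f/\omega\le1$, the first conditional expectation is at most $1/\omega(t)$ and the second is at most 1. By symmetry,
\[
|K(s,t)|\le\frac{kM}{\omega(s)\vee\omega(t)} .
\]
Thus $K$ is a Hilbert--Schmidt kernel. By Weyl's theorem and \eqref{eq:H}, the essential spectrum of $\mathcal L$ lies in $[r_k,1]$. As $\gamma_k<r_k$, there is $h$ of mean 0 and variance 1 with $\mathcal Lh=\gamma_kh$.

To see that $h$ is bounded, let $m(w)=\int|h|f/(w\vee\omega)$, which is finite for $w>0$. The eigenvalue equation gives $|h|\le C_0\,m(\omega)$ almost everywhere, with $C_0=kM/(r_k-\gamma_k)$. Since $m(w)$ is non-increasing and $wm(w)$ is non-decreasing, $m(v)/(w\vee v)\le m(w)/v$ for all $v,w>0$. Splitting the integral which defines $m(w)$ at $\omega=\eta$, we obtain
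\[
m(w)\le\eta^{-1}+C_0\,q(0<\omega<\eta)\,m(w).
\]
For small $\eta$ this gives $m\le2/\eta$, so $h$ has a bounded version.

Now $n(P\Psi-\Psi)=-n\ez_B\Upsilon_h(x_B)=-k\gamma_k\Psi-Q$, where $Q/n$ is the $U$-statistic with kernel $\Upsilon_h-\gamma_kh^\oplus$. This kernel is bounded and symmetric, and it has mean zero given any one argument. So $Q/n$ is a sum of completely degenerate $U$-statistics $U_l$ of orders $2\le l\le k$, whose kernels are bounded and do not depend on $n$. By \cite{AG}, Proposition 2.3, such a statistic satisfies
\[
\pi_n(|U_l|\ge v)\le C\exp(-nv^{2/l}/C),\qquad v>0,
\]
with $C$ depending only on $l$ and the bound on the kernel. As $U_l$ is bounded and $l\ge2$, we may replace $v^{2/l}$ by $v$ after changing $C$. Hence $\pi_n(e^{|Q|/C})\le e$ for some $C$ not depending on $n$. The lemma follows from the entropy inequality $\int FG\,d\pi_n\le\ent F+\log\pi_n(e^G)$. \hfill$\square$

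\section{Proof of Lemma \ref{L:lim}}\label{app:C}

Let $Y\sim q$, $\xi=\sqrt{\omega(Y)}-1$ and $\sigma^2=\ez\xi^2=I/4$. Since $\ez(1+\xi)^2=1$, we have $\ez\xi=-\sigma^2/2$. In the notation of Lemma \ref{L:add}, $\phi(u)=\ez(1+\xi)^{1+\ii u}$, where powers of zero are taken to be zero. By \eqref{eq:cauchy},
\[
a_k=\ez|\phi(U)|^{2k}\le(1-\sigma^2/2)^{2k}\le e^{-kI/4}.
\]

Under \eqref{eq:regime}, $|\xi|\le1$ eventually and $\pz(|\xi|>\eps)=o(\sigma^2)$ for each $\eps>0$. Hence $\sigma\to0$, and $\ez R(\xi)=o(\sigma^2)$ for every bounded function $R$ with $R(v)=o(v^2)$ as $v\to0$. Taylor expansion now gives, for fixed $u$,
\[
\phi(u)=1-\tfrac12\sigma^2(1+u^2)+o(\sigma^2).
\]
As $k\sigma^2\to z^2/2$, we have $a_k\to\ez e^{-z^2(1+U^2)/2}$. This limit equals 1 at $z=0$ and has derivative $-2\varphi(z)$, so it is $a(z)$. Lemma \ref{L:add}(b) then gives $r_k\to a(z)$.

Write $\overline{\phi(u)}(1+\xi)^{\ii u}=c_u+\ii s_u$, so that $\ell_u(h)=\ez[h(Y)(1+\xi)s_u]$. The same expansion gives $\ez(s_u-u\xi)^2=o(\sigma^2)$. Take any sequence of functions $h$ with $\int h^2f\le1$, and put
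\[
\chi(h)=\ez[h(Y)(1+\xi)\xi]/\sigma .
\]
By the Cauchy--Schwarz inequality, $|\chi(h)|\le1$ and $\ell_u(h)=u\sigma\chi(h)+o(\sigma)$.

Since $\ez[(1+\xi)c_u]=|\phi(u)|^2$, we have $\ez c_u^2\ge|\phi(u)|^4$, and so $\ez s_u^2\le|\phi(u)|^2-|\phi(u)|^4$. Therefore
\[
(k-1)\ell_u(h)^2|\phi(u)|^{2k-4}\le(k-1)(1-|\phi(u)|^2)|\phi(u)|^{2k-2}\le1 .
\]
Bounded convergence in \eqref{eq:V} now yields
\begin{equation}\label{eq:limit}
\begin{split}
\D(h^\oplus)/k&=D(h)-\chi(h)^2\,\ez\big[z^2U^2e^{-z^2(1+U^2)/2}\big]+o(1)\\
&=D(h)-\chi(h)^2\{a(z)-\gamma(z)\}+o(1),
\end{split}
\end{equation}
because the expectation equals $2z\varphi(z)-z^2a(z)$.

Replacing the weights of $x_1$ and $y_1$ by $M$ shows that $D(h)\ge M^{-1}a_{k-1}\var h$, where $a_0=1$. Also $a_{k-1}\ge a_k$. Applying \eqref{eq:limit} to near-minimisers in \eqref{eq:const} of mean 0 and variance 1, we obtain $\liminf\gamma_k\ge\gamma(z)$.

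For the reverse inequality take $h=(\sqrt\omega-1)/(\sigma\sqrt M)$. Then $\int h^2f\le1$, $\var h\to1$ and $\chi(h)\to1$. By Lemma \ref{L:add}(a) and \eqref{eq:H},
\[
D(h)\le\int H(\omega)h^2f\le Mr_k\,\ez h(Y)^2=r_k .
\]
So \eqref{eq:limit} gives $\limsup\gamma_k\le\gamma(z)$. \hfill$\square$

\end{document}
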